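# A short proof of the stability of logistic regression, and a counterexample for decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Arsov, Pavlovski and Kocarev state three stability theorems: one for decision trees, one for $L_2$-regularized logistic regression, and one for unregularized logistic regression. We prove both logistic regression bounds at once, in a few lines, from one algebraic identity for the sigmoid. The proof uses no Taylor expansion, no self-concordance and no case distinction, and it lowers the constant from 2 to the optimal value 1. The theorem on decision trees cannot be proved at full strength, because it is false. For every even $v\ge6$, an ID3 tree with $v$ equally likely leaves can have hypothesis stability arbitrarily close to $1/4$, against the claimed bound $1/v$. We recover that bound under two additional assumptions and show that neither can be omitted.

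## 1 Introduction

A conclusion drawn from a trained model is of little use if it depends on a single training example. Stability measures this dependence by the change in loss when one example is deleted.

Devroye and Wagner [7] used the idea to study leave-one-out error estimates. Bousquet and Elisseeff [4] organized it into hypothesis, pointwise hypothesis and uniform stability, and proved that $L_2$ regularization makes convex Lipschitz learning problems uniformly stable. That decision trees are unstable in practice was observed by Turney [12] and Breiman [5], among others.

Arsov, Pavlovski and Kocarev [1] make three claims, given here in the notation of Section 2. None is singled out as the main one, so we treat all three.

- **(T)** [1, Theorem 3.1]. A decision tree with $v$ leaves has hypothesis stability at most $1/v$.
- **(R)** [1, Theorem 3.2]. Logistic regression with penalty $\lambda>0$ has hypothesis and pointwise hypothesis stability at most $2\rho\tau Q/(m\lambda)$.
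- **(U)** [1, Theorem 3.3]. Without a penalty, the same bound holds with $\lambda$ replaced by the smallest eigenvalue of the Hessian at the fitted parameter.

Claim (R) has a short classical proof by strong convexity [4], [11, Chapter 13]. Claim (U) is harder, since the curvature is known at only one point. The argument in [1] uses a second-order Taylor approximation as an inequality, and the resulting bound on the parameters is false (Example 3.2).

The simplest valid route to (U) that we know in the literature is Bach's generalized self-concordance [2], [3, Lemmas 9 and 13]. One bounds the third derivative by the second and integrates twice. One then inverts the resulting inequality, under a smallness condition, to bound the distance between the parameters. Finally one converts that distance into a change of prediction, and treats separately the case where the smallness condition fails.

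Our contributions are the following.

1. We prove (R) and (U) together, with constant 1. One identity replaces the differential inequality and both integrations. The same identity bounds the change of prediction directly, which removes the inversion, the smallness condition and the second case.
2. We disprove (T) and give a short proof of a corrected statement.

Section 2 fixes the notation and the meaning of the constants. Section 3.1 treats decision trees. Section 3.2, which can be read independently of it, contains the short proof. Section 4 concludes.

## 2 Prerequisites and notation

A training set $\mathcal D=(z_j)_{j=1}^m$, with $m\ge2$, consists of i.i.d. examples $z_j=(x_j,y_j)$ with $y_j\in\{0,1\}$. A test example $z=(x,y)$ is drawn independently from the same distribution. Deleting $z_i$ gives $\mathcal D^{\setminus i}$. For an algorithm with outcome $f_{\mathcal D}$ and a loss $\ell$, put
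$$
\Delta_i(z)=\bigl|\ell(f_{\mathcal D},z)-\ell(f_{\mathcal D^{\setminus i}},z)\bigr|.
$$

**Definition 2.1 (Stability).** The hypothesis, pointwise hypothesis and uniform stability of the algorithm are
$$
\beta_h=\max_i\mathbf E_{\mathcal D,z}[\Delta_i(z)],\qquad
\beta_{ph}=\max_i\mathbf E_{\mathcal D}[\Delta_i(z_i)],\qquad
\beta_u=\sup_{\mathcal D,i,z}\Delta_i(z).
$$

A *decision tree* predicts the majority label in each leaf, with ties and empty leaves labelled 0. We use the classification loss, so $\Delta_i(z)$ is the indicator of $f_{\mathcal D}(x)\ne f_{\mathcal D^{\setminus i}}(x)$.

For *logistic regression*, the inputs $x\in\mathbb R^d$ satisfy $\|x\|\le Q$, where $Q>0$. Let $\sigma(t)=1/(1+e^{-t})$ and $f_\theta(x)=\sigma(\theta^Tx)$. Given $\lambda\ge0$, the algorithm returns $f_{\hat\theta}$, where $\hat\theta$ minimizes the convex function
$$
F_{\mathcal D}(\theta)=\sum_{j=1}^m\Bigl(\log\bigl(1+e^{\theta^Tx_j}\bigr)-y_j\theta^Tx_j\Bigr)+\frac{m\lambda}{2}\|\theta\|^2 .
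$$
The gradient of $F_{\mathcal D}$, and the Hessian of $F_{\mathcal D}/m$ at $\hat\theta$, are
$$
\nabla F_{\mathcal D}(\theta)=\sum_j\bigl(f_\theta(x_j)-y_j\bigr)x_j+m\lambda\theta,
\qquad
H=\frac1m\sum_j\sigma'(\hat\theta^Tx_j)\,x_jx_j^T+\lambda I,
$$
where $\sigma'=\sigma(1-\sigma)$. Let $\mu_{\mathcal D}\ge\lambda$ be the smallest eigenvalue of $H$, and write $\hat\theta_{\setminus i}$ for a minimizer of $F_{\mathcal D^{\setminus i}}$.

The statements in [1] leave three points implicit. We settle them by following the proofs there.

- The loss is $\tau$-Lipschitz in the prediction: $|\ell(f,z)-\ell(g,z)|\le\tau|f(x)-g(x)|$. Losses that are Lipschitz in the score $\theta^Tx$ are discussed at the end of Section 3.2.
- The number $\rho$ is a Lipschitz constant of $F_{\mathcal D}$. We require it only on the segment between the two parameters being compared. For $\lambda>0$ no global constant exists.
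- The bound in (U) depends on $\mathcal D$. We therefore prove it for each training set, before any expectation is taken.

## 3 Stability of the two algorithms

### 3.1 Hypothesis stability of decision trees

The proof of (T) in [1] assumes that deleting an example affects only its own leaf. Deletion can, however, change the split at the root. Consider the ID3 rule [10] at depth one, on features with $v$ values. It selects the feature of largest information gain, taking the lowest index in a tie, and creates one leaf for each value.

**Theorem 3.1 (Failure of the bound $1/v$).** *Fix an even $v\ge6$. Let $d=m2^m$, let $x$ be uniform on $\{1,\dots,v\}^d$, and let $y$ be an independent fair bit. Then the tree above has $v$ leaves, and $\beta_h\to1/4>1/v$ as $m\to\infty$.*

*Proof.* Call a feature *pure* for a sample if examples with different labels never share its value. Call it *even* if, in addition, each class takes exactly $v/2$ values. A feature leaves zero conditional entropy exactly when it is pure. The rule therefore selects the first pure feature whenever there is one.

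We first show that the selected feature is even with probability tending to 1. Take a sample of size $n\in\{m-1,m\}$ and condition on its labels, with class sizes $n_0,n_1$. The features are independent uniform columns in $\{1,\dots,v\}^n$. Reserving half of the values for each class shows that at least $(v/2)^n$ columns are pure. So a pure feature exists except with probability at most $(1-2^{-n})^d\le e^{-m}$. Given that one exists, the first is uniform over the pure columns.

A pure column that is not even uses disjoint sets of $a$ and $b$ values on the two classes, with $ab\le v^2/4-1$. There are at most $3^v$ such pairs of sets, and each accounts for at most
$$
a^{n_0}b^{n_1}\le(v^2/4-1)^{n/2}\,v^{|n_0-n_1|}
$$
columns. Hence the first pure feature fails to be even with conditional probability at most
$$
3^v\,(1-4/v^2)^{n/2}\,v^{|n_0-n_1|}.
$$
This tends to 0 in probability, because $|n_0-n_1|/n$ does.

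Thus, with probability tending to 1, both $\mathcal D$ and $\mathcal D^{\setminus i}$ select even features. On this event there are two cases.

- If $f_{\mathcal D^{\setminus i}}(x_i)=y_i$, the feature selected for $\mathcal D^{\setminus i}$ is also the first pure feature for $\mathcal D$. The two trees coincide.
- If $f_{\mathcal D^{\setminus i}}(x_i)\ne y_i$, that feature is not pure for $\mathcal D$, so the trees read different features. Their predictions at $x$ are independent fair bits and differ with probability $1/2$.

Since $y_i$ is independent of $(\mathcal D^{\setminus i},x_i)$, the event $f_{\mathcal D^{\setminus i}}(x_i)\ne y_i$ has probability $1/2$. Therefore $\beta_h\to1/4$. ∎

This example satisfies the side conditions mentioned in [1]. Its features are i.i.d., the tree is balanced, and every leaf has probability $1/v$. With probability tending to 1 all leaves are nonempty and contain one class only, so ID3 without a depth limit returns the same tree.

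The part of (T) that survives follows from the symmetry argument for nearest neighbors [8, Example 1], which is also the starting point of [1].

**Theorem 3.2 (Corrected bound for decision trees).** *Suppose that the algorithm ignores the order of the examples, and that its tree on $\mathcal D$ always has $v$ leaves and satisfies both of the following:*

*(a) for each $i$, $f_{\mathcal D^{\setminus i}}=f_{\mathcal D}$ outside the leaf containing $x_i$;*

*(b) every leaf has probability $1/v$, or every leaf contains $m/v$ examples.*

*Then $\beta_h\le1/v$.*

*Proof.* Let leaf $l$ have probability $\mathbb P(l)$ and contain $n_l$ examples. By symmetry, $\mathbf E[\Delta_i(z)]$ does not depend on $i$. Averaging over $i$ and using (a) gives
$$
\beta_h\le\mathbf E_{\mathcal D}\Bigl[\sum_l\frac{n_l}{m}\,\mathbb P(l)\Bigr].
$$
By (b), one of the two factors equals $1/v$ for all $l$, and the other sums to 1. ∎

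Theorem 3.1 shows that (a) cannot be omitted. The next example does the same for (b), using the classical estimate for a tied vote (see [6, Chapter 24]).

**Example 3.1 (One heavy leaf).** Fix the partition in advance, so that (a) holds. Give one leaf probability $1/2$, divide the rest equally, and let the labels be independent fair bits. With probability $1/4$, both $x$ and $x_i$ lie in the heavy leaf. If it contains $n<m$ other examples, then $z_i$ changes its vote with probability
$$
\frac12\binom n{\lfloor n/2\rfloor}2^{-n}\ge\frac1{4\sqrt m}.
$$
Hence $\beta_h\ge1/(16\sqrt m)$. For $m=\lceil v^{3/2}\rceil$ and large $v$ this exceeds $1/v$, although all leaves are occupied with probability tending to 1.

### 3.2 Hypothesis and pointwise hypothesis stability of logistic regression

We compare $\hat\theta$ with an arbitrary parameter $\theta$, so the result covers replacement of an example as well as deletion.

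**Theorem 3.3 (Stability of logistic regression, with or without a penalty).** *Let $\lambda\ge0$, let $\hat\theta$ minimize $F_{\mathcal D}$, and suppose $\mu_{\mathcal D}>0$. If $F_{\mathcal D}$ is $\rho$-Lipschitz on the segment from $\hat\theta$ to $\theta$, then for every $z$,*
$$
\bigl|\ell(f_{\hat\theta},z)-\ell(f_\theta,z)\bigr|\le\frac{\rho\tau Q}{m\mu_{\mathcal D}}.
$$

*Proof.* Let $u=\theta-\hat\theta$, which we may assume is nonzero. Put $r=Q\|u\|$ and $c=(1-e^{-r})/r\le1$. For $a\ge b$,
$$
\sigma(a)-\sigma(b)=\frac{e^a-e^b}{(1+e^a)(1+e^b)}=\bigl(1-e^{-(a-b)}\bigr)\,\sigma(a)\bigl(1-\sigma(b)\bigr).\tag{1}
$$
The product $\sigma(a)(1-\sigma(b))$ is at most 1, and is at least each of $\sigma'(a)$ and $\sigma'(b)$. Also $ct\le1-e^{-t}\le cr$ on $[0,r]$, since $1-e^{-t}$ is concave and increasing. So whenever $|a-b|\le r$,
$$
c\,\sigma'(b)\,|a-b|\ \le\ |\sigma(a)-\sigma(b)|\ \le\ cr.\tag{2}
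$$
This applies to $a=\theta^Tx$ and $b=\hat\theta^Tx$ for every input $x$. As $\nabla F_{\mathcal D}(\hat\theta)=0$ and $\sigma$ is increasing, the left half of (2) gives
$$
u^T\nabla F_{\mathcal D}(\theta)=\sum_j\bigl(f_\theta(x_j)-f_{\hat\theta}(x_j)\bigr)\,u^Tx_j+m\lambda\|u\|^2\ \ge\ cm\,u^THu\ \ge\ cm\mu_{\mathcal D}\|u\|^2.\tag{3}
$$
The left side of (3) is a derivative along the segment, so it is at most $\rho\|u\|$. The right half of (2) now gives
$$
|f_\theta(x)-f_{\hat\theta}(x)|\le cr=cQ\|u\|\le\frac{\rho Q}{m\mu_{\mathcal D}}.\tag{4}
$$
Multiplying by $\tau$ completes the proof. ∎

Taking $\theta=\hat\theta_{\setminus i}$ gives (U), and $\mu_{\mathcal D}\ge\lambda$ then gives (R), both with 1 in place of 2. The inequality holds for each $\mathcal D$ and each $z$, so it may be averaged with $z$ independent of $\mathcal D$ or with $z=z_i$. This completes the proof of the two claims. The rest of this section makes the constants explicit and shows that they are sharp.

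The ingredients have precedents. Identity (1) is elementary, and we claim no novelty for it. The left half of (2) follows from [9, Lemma 9], and the bound on $cr=1-e^{-r}$ in (4) is essentially the first inequality of [3, Lemma 13]. Both are obtained there by integrating the self-concordance inequality. Our simplification is to read *both* halves of (2) from (1), so that the quantity controlled by the gradient is already the one that controls the prediction. For (R) alone, discarding the nonnegative sum in (3) leaves the classical strong convexity argument, which we do not claim to shorten.

The authors of [1] tacitly assume that the minimizers exist, which can fail when $\lambda=0$. To cover this case, let the algorithm return any $[0,1]$-valued predictor when there is no minimizer, and set $\mu_{\mathcal D}=0$ for such $\mathcal D$.

**Corollary 3.1 (Explicit constants).** *Let $\kappa=1$ if $\lambda=0$, and $\kappa=2$ if $\lambda>0$. With the convention $1/0=\infty$, for all $\mathcal D$, $i$ and $z$,*
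$$
\Delta_i(z)\le\tau\min\Bigl\{1,\frac{\kappa Q^2}{m\mu_{\mathcal D}}\Bigr\}.
$$
*Hence $\beta_h$ and $\beta_{ph}$ are at most the expectation of the right side, and $\beta_u\le2\tau Q^2/(m\lambda)$ for $\lambda>0$.*

*Proof.* Since $\Delta_i(z)\le\tau$ always, assume $\kappa Q^2<m\mu_{\mathcal D}$. Suppose that $\theta$ minimizes $F_{\mathcal D^{\setminus i}}$, and put $g_j=(f_\theta(x_j)-y_j)x_j$, so that $\|g_j\|\le Q$. Stationarity gives
$$
\nabla F_{\mathcal D}(\theta)=g_i+\lambda\theta,\qquad \lambda\theta=-\frac1{m-1}\sum_{j\ne i}g_j,
$$
and hence $\|\nabla F_{\mathcal D}(\theta)\|\le\kappa Q$. By convexity, the slope of $F_{\mathcal D}$ along the segment from $\hat\theta$ to $\theta$ lies in $[0,\kappa Q]$. Theorem 3.3 therefore applies with $\rho=\kappa Q$.

It remains to check that such a $\theta$ exists, which is clear for $\lambda>0$. For $\lambda=0$, inequality (3) holds at every $\theta=\hat\theta+u$ and gives
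$$
u^T\nabla F_{\mathcal D^{\setminus i}}(\theta)\ge\|u\|\Bigl(\frac{m\mu_{\mathcal D}}{Q}\bigl(1-e^{-Q\|u\|}\bigr)-Q\Bigr).
$$
This is positive outside some closed ball centred at $\hat\theta$. So $F_{\mathcal D^{\setminus i}}$ increases along rays outside that ball, and its minimum over the ball is global. ∎

In particular, (R) and (U) also hold if $\rho$ is read as $Q$, the Lipschitz constant of the training loss on a single example.

A remark in [1] applies the two claims to the cross-entropy loss, which is Lipschitz in the score but not in the prediction. If the loss is $\tau$-Lipschitz in the score, then $\Delta_i(z)\le\tau r$.

- For $\lambda>0$, discarding the sum in (3) gives $r\le\rho Q/(m\lambda)$. So (R) holds for these losses too.
- For $\lambda=0$, put $\varepsilon=\rho Q/(m\mu_{\mathcal D})$. If $\varepsilon<1$, then (4) gives $r\le-\log(1-\varepsilon)$. This is at most $2\varepsilon$ when $\varepsilon\le3/4$, the threshold of [3, Lemma 9], so the inequality in (U) holds in that range.

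The next example shows that some restriction on $\varepsilon$ is needed for such losses. It also shows that Theorem 3.3 is sharp.

**Example 3.2 (Sharpness).** Take $\lambda=0$, $Q=1$, $d=2$, an integer $n\ge2$, and $0<\delta<1$. Let $\mathcal D$ consist of $(e_1,1)$, $(e_2,1)$, $(\delta e_1,1)$, and $n$ copies each of $(e_1,0)$ and $(e_2,0)$. Delete $z_i=(e_1,1)$ and write $\theta=\hat\theta_{\setminus i}$. The stationarity equations are
$$
(n+1)\sigma(\hat\theta_1)=1+\delta\sigma(-\delta\hat\theta_1),\qquad
n\sigma(\theta_1)=\delta\sigma(-\delta\theta_1),\qquad
\hat\theta_2=\theta_2=-\log n.
$$
Each has a unique solution by monotonicity. As $\delta\to0$,
$$
\hat\theta_1\to-\log n,\qquad\theta_1\to-\infty,\qquad m\mu_{\mathcal D}\to\frac n{n+1}.
$$
As in Corollary 3.1, we may take $\rho=1$, so $\varepsilon\to1+1/n$.

At $x=(3/5,-4/5)$, the change of prediction tends to $\sigma(\tfrac15\log n)$. For large $n$, both this number and $1+1/n$ are close to 1. With $\ell(f,z)=|f(x)-y|$, it follows that the constant 1 in Theorem 3.3 cannot be lowered.

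For fixed $n$, both $\|\theta-\hat\theta\|$ and the change of cross-entropy at $z_i$ tend to infinity. Yet $\rho/(m\mu_{\mathcal D})$ stays bounded, even for the global Lipschitz constant $\rho\le m$. So the inequality $\|\hat\theta_{\setminus i}-\hat\theta\|\le2\rho/(m\mu_{\mathcal D})$ used in [1] is false, and so is the bound in (U) for the cross-entropy loss on individual training sets.

## 4 Conclusion and future work

Both logistic regression bounds of [1] follow, with half the stated constant, from identity (1) and the inner product (3). In the unregularized case it is essential to bound the predictions directly, because the parameters can move arbitrarily far. The bound $1/v$ for decision trees is false as stated. It holds when deletion acts on one leaf only and the leaves are equal in probability or in size.

Our ID3 counterexample uses exponentially many features and multiway splits. We leave open the worst-case hypothesis stability of greedy binary trees in fixed dimension.
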